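# Which Noise Is Enough: A Privacy Characterization of the Unbounded-Stream Sparse Vector Technique with Finite-Mean Query Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) compares noisy query results with a noisy threshold and stops after $c$ positive answers. Its privacy budget does not grow with the length of the stream. Earlier analyses give sufficient conditions on the two noise distributions for such a guarantee. We give necessary and sufficient conditions. For pure differential privacy (DP), they cover every threshold noise and every query noise with finite mean. For DP at every $\delta>0$, they cover all noise pairs. We compute the exact pure privacy loss for all pairs of log-concave densities, and for exponential query noise with arbitrary threshold noise. We then optimize the noise. Over all $\varepsilon$-DP pairs for queries of sensitivity $\Delta$, the infimum of the query noise variance is exactly $\Delta^2/\sinh^2(\varepsilon/2c)$. Under a tail regularity condition on the query noise, met by every feasible log-concave density, a pair of geometric distributions minimizes the total comparison variance.

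## 1 Introduction

SVT [1, 2] is a basic tool for answering long adaptive streams of queries under DP. It adds one random variable to all thresholds and a fresh one to each query result, and it reveals only the outcome of each comparison. The two noise distributions determine both its privacy and its accuracy.

The list of distributions known to be safe has grown steadily. Laplace noise is classical [2, 3]. Ding et al. [4] use exponential and geometric noise, and Durfee [5] uses exponential and Gumbel noise. The main theorem of Liu, Wang, Liu, Li and Chen [6, Theorem 2] allows any threshold noise with a Lipschitz log-density and any query noise with a Lipschitz log-survival function. They find that exponential query noise has the smallest variance among four candidates.

These results give only sufficient conditions. They leave open whether a better noise pair is private for a reason that their proofs miss. To rule this out, one must recover properties of each distribution from output probabilities in which the two are mixed.

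We do so by exploiting the unlimited supply of negative answers. A suitable mixture of negative answers cancels the factors contributed by the positive ones, which isolates the query noise. An arithmetic progression of negative answers acts like a sharp cutoff, which isolates the threshold noise.

Our contributions, all for guarantees that are uniform in the stream length, are as follows.

1. We replace the sufficient condition of [6] by a necessary and sufficient one for pure DP, assuming that the positive part of the query noise has finite mean (Theorems 1 and 2). We also characterize DP at every $\delta>0$, without any assumption (Theorem 4).
2. We determine the exact pure privacy loss for log-concave pairs, and for exponential query noise with any threshold noise (Theorem 3).
3. We find the infimum of the query noise variance over all $\varepsilon$-DP pairs. Among integrable pairs with regular query noise, we show that geometric pairs are optimal for every convex loss of the centered comparison noise (Theorem 5).

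## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 ([2]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in U]\le e^\varepsilon\Pr[\mathcal M(D')\in U]+\delta$$
for all neighboring datasets $D,D'$ and all events $U$. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP.

All queries have sensitivity at most $\Delta>0$, meaning that $|q(D)-q(D')|\le\Delta$ for neighbors.

### 2.2 Sparse Vector Technique

Let $\mathcal N_1,\mathcal N_2$ be probability distributions on $\mathbb R$, not necessarily with densities, and let $c\ge1$ be an integer.

> **Algorithm 1 (SVT).** Draw $\rho\sim\mathcal N_1$. For $i=1,\dots,k_{\max}$:
> 1. Receive a query $q_i$ and a threshold $T_i$, and draw an independent $v_i\sim\mathcal N_2$.
> 2. Output $\top$ if $q_i(D)+v_i\ge T_i+\rho$, and $\bot$ otherwise.
> 3. Halt if $\top$ has been output $c$ times.

We say that SVT is $(\varepsilon,\delta)$-DP if Definition 1 holds **for every $k_{\max}$** and every adaptive analyst. Let $\varepsilon^*$ be the least $\varepsilon$ for which SVT is $\varepsilon$-DP, with $\varepsilon^*=\infty$ if there is none.

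The `RESAMPLE` option of [6] redraws $\rho$ after each $\top$. Its exact pure loss is $c$ times the value of $\varepsilon^*$ for one positive answer (Appendix A), so we do not treat it separately.

### 2.3 Tail Rates

Let $v\sim\mathcal N_2$ be independent of $\rho$, and write
$$S(x)=\Pr[v\ge x],\qquad F(x)=1-S(x),\qquad x_+=\max(x,0).$$
We write $\mathbb E[X;U]$ for the expectation of $X$ restricted to the event $U$.

Let $\mathcal A$ be the set of finite products $A(t)=\prod_iF(t-x_i)$. Let $\mathcal B$ be the set of products $B(t)=\prod_jS(t-y_j)$ with at most $c$ factors. Empty products are allowed.

For $u>0$ define
$$\omega_2(u)=\sup_x\ln\frac{S(x)}{S(x+u)},$$
with $\omega_2(u)=\infty$ if $S$ vanishes somewhere, and put $\omega_2(0)=0$. Define $\omega_1$ in the same way from $\Pr[\rho\ge x]$. Each $\omega_i$ is nondecreasing and subadditive, so it is finite for all $u>0$ or for none. By Fekete's lemma, the *tail rate*
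$$\lambda_i=\lim_{u\to\infty}\frac{\omega_i(u)}u=\inf_{u>0}\frac{\omega_i(u)}u$$
exists. It is finite exactly when $\omega_i(\Delta)$ is finite.

**Definition 2.** The query noise is *regular* if $\omega_2(2\Delta)=2\Delta\lambda_2<\infty$.

Regularity says that the steepest drop of the tail over distance $2\Delta$ is sustained over arbitrarily long distances. It forces $\lambda_2>0$, because $S$ is not constant.

Log-concave densities satisfy $\omega_i(u)=\lambda_iu$, where $\lambda_i$ is the limiting slope of the negative log-density at $+\infty$ (Appendix C). Thus Laplace, exponential and Gumbel noise of scale $b$ are regular, with tail rate $1/b$. Gaussian noise has infinite tail rate.

### 2.4 Utility Metric

As in [3, 4, 6], we compare noise pairs by the comparison variance $V=\operatorname{Var}(\rho)+\operatorname{Var}(v)$.

We also use a stronger order. For integrable $X,Y$, write $X\succeq Y$ if
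$$\mathbb E\,\Phi(X-\mathbb EX)\ge\mathbb E\,\Phi(Y-\mathbb EY)\quad\text{for every convex }\Phi:\mathbb R\to\mathbb R.$$
If $\mathbb EX=\mathbb EY$, this is equivalent to $\mathbb E(X-x)_+\ge\mathbb E(Y-x)_+$ for all $x$ [7, Theorem 3.A.1]. Centering is harmless, since a constant threshold correction does not affect privacy.

## 3 Privacy Analysis Revisited

Our main result has one condition for each noise.

**Theorem 1 (Privacy of SVT).** *Assume $\mathbb E[v_+]<\infty$. Then $\varepsilon^*<\infty$ if and only if both of the following hold.*

**(Q)** *The tail rate $\lambda_2$ is finite.*

**(T)** *There is $C<\infty$ such that, for all $x\in\mathbb R$ and $B\in\mathcal B$,*
$$\mathbb E[B(\rho);\rho\ge x]\le C\,\mathbb E[B(\rho);\rho\ge x+\Delta].$$

*In that case*
$$\Delta(\lambda_1+2c\lambda_2)\le\varepsilon^*\le\ln C+c\,\omega_2(\Delta).\tag{1}$$
*The moment assumption is used only for the necessity of (T) and for the lower bound in (1).*

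Condition (T) essentially reduces to a property of the threshold noise alone. For $\theta\ge0$, say that $(\mathrm T_\theta)$ holds if there is $C'<\infty$ such that
$$\Pr[x\le\rho<x+\Delta]\le C'\,\mathbb E\big[e^{-\theta(\rho-x)};\rho\ge x+\Delta\big]\quad\text{for all }x.$$
This condition becomes stronger as $\theta$ increases.

**Theorem 2 (Explicit criterion).** *Assume $\mathbb E[v_+]<\infty$ and $\lambda_2<\infty$.*

*(a) If $\varepsilon^*<\infty$, then $(\mathrm T_{c\lambda_2})$ holds. If $(\mathrm T_\theta)$ holds for some $\theta>c\lambda_2$, then $\varepsilon^*<\infty$.*

*(b) For regular query noise, $\varepsilon^*<\infty$ if and only if $(\mathrm T_{c\lambda_2})$ holds.*

*(c) For every regular query noise and every integer $c_0\ge1$, there is a threshold noise for which $\varepsilon^*<\infty$ exactly when $c\le c_0$.*

For the main families used in practice, we can evaluate $\varepsilon^*$.

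**Theorem 3 (Exact privacy loss).**

*(a) If both noises have log-concave densities, then $\varepsilon^*=\Delta(\lambda_1+2c\lambda_2)$, including when this value is infinite.*

*(b) Let the query noise be exponential with rate $\lambda$, and let the threshold noise be arbitrary. Put*
$$H(x)=\mathbb E\big[e^{-c\lambda\rho}\,(1-e^{-\lambda(\rho-x)})_+\big].$$
*Let $K$ be the least constant with $H(x)\le KH(x+\Delta)$ for all $x$, or $\infty$ if there is none. Then $\varepsilon^*=c\lambda\Delta+\ln K$.*

Allowing $\delta>0$ removes almost all of the restriction on the threshold noise, but (Q) remains necessary.

**Theorem 4 (Approximate privacy).** *Let the two noises be arbitrary.*

*(a) If $\lambda_2=\infty$, then SVT is not $(\varepsilon,\delta)$-DP for any $\varepsilon<\infty$ and $\delta<1$.*

*(b) Suppose $\lambda_2<\infty$. If $\rho-v$ is unbounded above, then for every $\delta>0$, SVT is $(\varepsilon,\delta)$-DP for some finite $\varepsilon$. Otherwise, for all sufficiently small $\delta>0$, no finite $\varepsilon$ suffices.*

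The proofs are in Appendices A–D.

**Takeaways.** *First*, Theorem 1 contains [6, Theorem 2]. Suppose that the log-density of $\rho$ is $k_1$-Lipschitz and that $\ln S$ is $k_2$-Lipschitz. Shifting the integration variable by $\Delta$ gives (T) with $\ln C=\Delta(k_1+ck_2)$. Hence $\varepsilon^*\le\Delta(k_1+2ck_2)$.

*Second*, the threshold noise needs neither a density nor a lattice structure. For example, place mass $2^{-i-1}$ in any way inside $[i\Delta,(i+1)\Delta)$, for each $i\ge0$. Then $(\mathrm T_\theta)$ holds for every $\theta$.

*Third*, the two noises interact. By Theorem 2(c), allowing one more positive answer can raise the pure privacy loss from a finite value to infinity.

*Fourth*, the standard distributions are classified as follows. The second row assumes one of the three feasible query noises from the first row.

| | Laplace | Gaussian | Exponential | Gumbel |
|---|---|---|---|---|
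| Query noise | pure DP | no DP | pure DP | pure DP |
| Threshold noise | pure DP | only $\delta>0$ | pure DP | pure DP |

Table 1 of [6] excludes exponential and Gumbel thresholds. They violate the sufficient condition of that paper but are safe, in agreement with [4, 5]. Gaussian query noise requires a further restriction, such as a bound on $k_{\max}$.

## 4 Construction

### 4.1 Overview

Let $\mathrm{Geo}(h,\gamma)$ put mass $(1-e^{-\gamma})e^{-\gamma i}$ at $ih$, for $i=0,1,\dots$. Its variance is $h^2/(4\sinh^2(\gamma/2))$. For $\varepsilon_1,\varepsilon_2>0$, let **SVT-Geo** be Algorithm 1 with
$$\mathcal N_1=\mathrm{Geo}(\Delta,\varepsilon_1),\qquad \mathcal N_2=\mathrm{Geo}(2\Delta,\varepsilon_2/c).$$
The queries may take arbitrary real values. The query noise is regular, since $\omega_2(2n\Delta)=n\varepsilon_2/c$ for all integers $n\ge1$.

**Proposition 1 (Privacy guarantee).** *SVT-Geo is $(\varepsilon_1+\varepsilon_2)$-DP.*

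Geometric noise in SVT is due to Ding et al. [4], and Proposition 1 follows from the classical shift argument. What we add is optimality at these two lattice spacings.

### 4.2 Optimality of the Noise

**Theorem 5 (Utility guarantee).** *Suppose that $(\mathcal N_1,\mathcal N_2)$ makes SVT $\varepsilon$-DP, where $0<\varepsilon<\infty$.*

*(a) If $v$ is integrable and $v'$ is an independent copy, then $v-v'\succeq G-G'$ for independent $G,G'\sim\mathrm{Geo}(2\Delta,\varepsilon/c)$. The infimum of $\operatorname{Var}(v)$ over all $\varepsilon$-DP pairs is*
$$V_0=\frac{\Delta^2}{\sinh^2(\varepsilon/2c)}.$$

*(b) Suppose that both noises are integrable and the query noise is regular. Then there is a split $\varepsilon=\varepsilon_1+\varepsilon_2$ for which the noises $\rho^\circ,v^\circ$ of SVT-Geo satisfy $\rho-v\succeq\rho^\circ-v^\circ$. The minimum of $V$ over such pairs is*
$$V_{\rm Geo}=\min_{\varepsilon_1+\varepsilon_2=\varepsilon}\left[\frac{\Delta^2}{4\sinh^2(\varepsilon_1/2)}+\frac{\Delta^2}{\sinh^2(\varepsilon_2/2c)}\right].$$

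The proofs are in Appendix E.

## 5 Evaluation

Our comparison is analytical. For $x>0$,
$$x^{-2}-\tfrac13\le\sinh^{-2}x<x^{-2}.$$
The left inequality is trivial for $x^2\ge3$. For $x^2<3$, it follows by comparing the power series of $\sinh^2x$ and $x^2/(1-x^2/3)$.

Exponential query noise approaches variance $(2c\Delta/\varepsilon)^2$ as the threshold budget tends to zero. By Theorem 5(a), no distribution improves on this by more than $\Delta^2/3$. Moreover,
$$\Big(\frac{2c\Delta}{\varepsilon}\Big)^2-\frac{\Delta^2}3\le V_0\le V_{\rm Geo}<\Big(\frac{2c\Delta}{\varepsilon}\Big)^2\big(1+(2c)^{-2/3}\big)^3.$$
The last expression is the optimal $V$ for two exponential noises. Thus, for fixed $\varepsilon$, SVT-Geo is within a factor $1+O(c^{-2/3})$ of the best pair, regular or not.

The table lists $V$ for $\Delta=1$. The first three rows use their optimal budget splits, and SVT-Geo uses $\varepsilon_2=(2c)^{2/3}\varepsilon_1$. By Theorem 3(a), a sharper privacy analysis cannot improve the first three rows.

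| Threshold / query noise | $c=1,\ \varepsilon=1$ | $c=1,\ \varepsilon=4$ | $c=50,\ \varepsilon=1$ |
|---|---|---|---|
| Laplace / Laplace [3] | 34.64 | 2.165 | 22916.2 |
| Laplace / exponential [6] | 23.08 | 1.443 | 11859.0 |
| Exponential / exponential [4, 5] | 17.32 | 1.083 | 11458.1 |
| SVT-Geo | 16.91 | 0.756 | 11457.7 |
| Lower bound $V_0$ for all pairs | 3.68 | 0.076 | 9999.7 |

## 6 Related Work

SVT goes back to Dwork et al. [1]. Lyu et al. [3] review its variants and optimize the budget split. The closest works to ours are those of Ding et al. [4], Durfee [5] and Liu et al. [6], which prove privacy for particular noises or under sufficient conditions. The Lipschitz condition on $\ln S$ appears earlier in the top-$k$ mechanism of Shekelyan and Loukides [8]. We add the converses, the exact losses and the optimality statements.

Zhu and Wang [9] analyze SVT with general noise under Rényi DP, including Gaussian thresholds. Their guarantees for Gaussian query noise restrict the stream length or the queries, which is consistent with Theorem 4(a). Our proof of that part reduces to the failure of SVT without query noise, observed in [3, 10]. One case of Theorem 4(b) uses the idea behind target charging [11]: a run of negative answers is unlikely to accumulate much probability of a positive answer.

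For releasing a single query value, optimal noise was found by Ghosh et al. [12] and by Geng and Viswanath [13]. There the noisy value is visible, so privacy constrains its distribution directly. Lemma 4 below is an analogue of the Tauberian theorem of de Haan and Stadtmüller [14], with a kernel built from SVT queries.

Other work changes the algorithm or the class of tests [15, 16]. Our lower bounds concern Algorithm 1 and do not apply to those mechanisms.

## 7 Conclusion

We characterized the noise pairs that make SVT private on streams of any length, assuming $\mathbb E[v_+]<\infty$ in the pure case. We also found the infimum of the query noise variance, and the optimal pair when the query noise is regular. Two questions remain open: the exact threshold condition for pure DP when $\mathbb E[v_+]=\infty$, and whether irregular query noise can achieve $V<V_{\rm Geo}$.

## Appendix A. Proof of Theorem 1

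We first express privacy as a family of inequalities. We then prove three lemmas that separate the two noises.

**Lemma 1.** *SVT is $\varepsilon$-DP if and only if*
$$\mathbb E[A(\rho+\Delta)B(\rho-\Delta)]\le e^\varepsilon\,\mathbb E[A(\rho)B(\rho)]\quad\text{for all }A\in\mathcal A,\ B\in\mathcal B.\tag{2}$$

*Proof.* Condition on the analyst's coins, so that an output determines the queries asked. Its probability under $D$ is $\mathbb E[A(\rho)B(\rho)]$. Here $A$ has a factor $F(t-q_i(D)+T_i)$ for each $\bot$, and $B$ has a factor $S(t-q_j(D)+T_j)$ for each $\top$. Since $F$ is nondecreasing and $S$ is nonincreasing, its probability under $D'$ is at most the left side of (2).

Conversely, given $A$ and $B$, ask one query per factor, with the factors of $A$ first. Under $D'$, lower the queries of $A$ by $\Delta$ and raise those of $B$ by $\Delta$. The two expectations in (2) are then the probabilities of the same output under $D'$ and $D$. ∎

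With `RESAMPLE`, an output probability is a product of at most $c$ such expectations, each with at most one $S$-factor. The empty $B$ is the limit of $S(\cdot-y)$ as $y\to\infty$, so a nearly worst run can be taken to end in $\top$ and can be repeated $c$ times. This proves the claim in Section 2.2.

**Lemma 2 (Cancellation).** *Suppose SVT is $\varepsilon$-DP. Then $S>0$ everywhere and $\lambda_2<\infty$. Put $R(t)=S(t-\Delta)/S(t+\Delta)$. For all $A\in\mathcal A$, $y\in\mathbb R$ and $j\in\{0,1\}$,*
$$\mathbb E\big[A(\rho+\Delta)\,S(\rho+y+\Delta)^j\,R(\rho+y)^c\big]\le e^\varepsilon\,\mathbb E\big[A(\rho)\,S(\rho+y)^j\big].\tag{3}$$

*Proof.* Expand $(1-z)^{-(c-j)}=\sum_{n\ge0}w_nz^n$, where all $w_n\ge0$. Apply (2) to $A(t)F(t+y)^n$ and $S(t+y)^c$, multiply by $w_n$, and sum. Monotone convergence gives
$$\mathbb E\Big[A(\rho+\Delta)S(\rho+y-\Delta)^c\sum_nw_nF(\rho+y+\Delta)^n\Big]\le e^\varepsilon\,\mathbb E\Big[A(\rho)S(\rho+y)^c\sum_nw_nF(\rho+y)^n\Big].$$

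Take $A=1$ and $j=0$, so that the right side is at most $e^\varepsilon$. Suppose $b=\sup\{x:S(x)>0\}$ were finite, and choose $y$ with $\Pr[|\rho+y-b|<\Delta]>0$. On that event the left integrand is infinite, a contradiction. Hence $S>0$ everywhere. For general $A$ and $j$, the identity $\sum_nw_nF^n=S^{j-c}$ now gives (3).

Choose $t_0$ with $p=\Pr[t_0\le\rho\le t_0+\Delta]>0$. For $t\in[x,x+\Delta]$ we have $R(t)\ge S(x)/S(x+\Delta)$. So (3) with $A=1$, $j=0$ and $y=x-t_0$ gives
$$p\,\big(S(x)/S(x+\Delta)\big)^c\le e^\varepsilon\quad\text{for every }x.$$
Thus $\omega_2(\Delta)<\infty$. ∎

**Lemma 3 (Remaining budget).** *If SVT is $\varepsilon$-DP, then for all $A\in\mathcal A$,*
$$\mathbb E[A(\rho+\Delta)]\le e^{\varepsilon-2c\Delta\lambda_2}\,\mathbb E[A(\rho)].$$

*Proof.* We may assume that the left side is positive. Then $\mathbb E[A(\rho)]>0$ by (2). Let $\pi$ be the probability measure proportional to $A(t+\Delta)\,\mathcal N_1(dt)$, and put
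$$M=\varepsilon+\ln\frac{\mathbb E[A(\rho)]}{\mathbb E[A(\rho+\Delta)]}.$$
By (3) with $j=0$ and Jensen's inequality, $c\int\ln R(t+y)\,\pi(dt)\le M$ for all $y$. Sum over $y=z+\Delta,z+3\Delta,\dots,z+(2n-1)\Delta$. The logarithms telescope:
$$c\int\ln\frac{S(t+z)}{S(t+z+2n\Delta)}\,\pi(dt)\le nM.$$
The integrand is nonnegative. For $|t|\le L<n\Delta$, it is at least $\ln[S(z+L)/S(z-L+2n\Delta)]$. Taking the supremum over $z$ and using $\omega_2(u)\ge\lambda_2u$, we obtain
$$c\,\pi([-L,L])\,\lambda_2\,(2n\Delta-2L)\le nM.$$
Divide by $n$, let $n\to\infty$, and then let $L\to\infty$. This gives $M\ge2c\Delta\lambda_2$. ∎

**Lemma 4 (Cutoff).** *Assume $\mathbb E[v_+]<\infty$ and let $1\le K<\infty$. There is an integer $n_0\ge0$, depending only on $F$, $\Delta$ and $K$, with the following property. If a finite measure $m$ satisfies $\int A(t+\Delta)\,m(dt)\le K\int A(t)\,m(dt)$ for all $A\in\mathcal A$, then*
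$$m([x,\infty))\le4K^{n+n_0}\,m([x+n\Delta,\infty))$$
*for all $x\in\mathbb R$ and all integers $n\ge0$.*

*Proof.* Define
$$\Gamma(t)=\prod_{i\ge0}F(t+i\Delta).$$
This function is nondecreasing, takes values in $[0,1]$, and satisfies $\Gamma(t)=F(t)\Gamma(t+\Delta)$. Also $\Gamma(t)\ge1-\sum_{i\ge0}S(t+i\Delta)$, which tends to $1$ as $t\to\infty$ because $\mathbb E[v_+]<\infty$. Choose $b$ with $\Gamma(b)\ge1/2$. Then choose $n_0$ such that $a=b-n_0\Delta$ satisfies $F(a)\le1/(2K)$.

Put $J(z)=\int\Gamma(t-z)\,m(dt)$. Applying the hypothesis to the partial products of $\Gamma$ and using bounded convergence gives $J(z-\Delta)\le KJ(z)$.

For $t<z+a$ we have $\Gamma(t-z)\le F(a)\Gamma(t-z+\Delta)$. Hence
$$J(z)\le F(a)J(z-\Delta)+m([z+a,\infty))\le\tfrac12J(z)+m([z+a,\infty)).$$
Together with the choice of $b$, this gives
$$\tfrac12m([z+b,\infty))\le J(z)\le2m([z+a,\infty)).$$
Therefore
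$$m([x,\infty))\le2J(x-b)\le2K^{n+n_0}J(x-a+n\Delta)\le4K^{n+n_0}m([x+n\Delta,\infty)).\qquad∎$$

*Proof of Theorem 1.* **Sufficiency.** Assume (Q) and (T). Each $A\in\mathcal A$ is nondecreasing, so each nonempty level set $I=\{A>s\}$ is a right half-line or $\mathbb R$. Condition (T), with a monotone limit if $I$ is open, gives
$$\mathbb E[B(\rho);\rho+\Delta\in I]\le C\,\mathbb E[B(\rho);\rho\in I].$$
Integrating over $s\in(0,1)$ yields $\mathbb E[A(\rho+\Delta)B(\rho)]\le C\,\mathbb E[A(\rho)B(\rho)]$. Since $B(t-\Delta)\le e^{c\omega_2(\Delta)}B(t)$, Lemma 1 gives the upper bound in (1).

**Necessity.** Let $\varepsilon=\varepsilon^*<\infty$. Lemma 2 gives (Q). Fix $B\in\mathcal B$. Since $B(t)\le B(t-\Delta)$, inequality (2) shows that $m(dt)=B(t)\,\mathcal N_1(dt)$ satisfies the hypothesis of Lemma 4 with $K=e^\varepsilon$. Taking $n=1$ gives (T), with a constant independent of $B$.

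**Lower bound.** By Lemma 3, $m=\mathcal N_1$ satisfies the same hypothesis with $K=e^{\varepsilon-2c\Delta\lambda_2}$. Taking $A=1$ shows that $K\ge1$. Lemma 4 gives $\omega_1(n\Delta)\le(n+n_0)\ln K+\ln4$. Dividing by $n$ and letting $n\to\infty$, we get $\Delta\lambda_1\le\varepsilon-2c\Delta\lambda_2$. ∎

## Appendix B. Proof of Theorem 2

**Sufficiency in (a) and (b).** In both cases there is $M<\infty$ with $c\,\omega_2(u)\le\theta u+M$ for all $u\ge0$. For $\theta>c\lambda_2$, this follows from the definition of $\lambda_2$. For regular noise and $\theta=c\lambda_2$, it follows from
$$\omega_2(u)\le\lceil u/2\Delta\rceil\,\omega_2(2\Delta)\le\lambda_2(u+2\Delta).$$
Hence $B(x)e^{-\theta(t-x)}\le e^MB(t)$ for all $B\in\mathcal B$ and $t\ge x$. By $(\mathrm T_\theta)$,
$$\mathbb E[B(\rho);x\le\rho<x+\Delta]\le B(x)\Pr[x\le\rho<x+\Delta]\le C'e^M\,\mathbb E[B(\rho);\rho\ge x+\Delta].$$
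This gives (T) with $C=1+C'e^M$.

**Necessity in (a) and (b).** For an integer $N\ge1$, put $\ell_N=(1-1/N)\lambda_2$. We claim that some $z_N$ satisfies
$$S(z_N+i\Delta)\le e^{-\ell_Ni\Delta}S(z_N)\qquad(i=0,\dots,N).$$
If $\lambda_2=0$, any point works. Suppose that $\lambda_2>0$ and no point works. Then from every point there is a step of length $i\Delta$, with $1\le i\le N$, over which $\ln S$ drops by less than $\ell_Ni\Delta$. Concatenating such steps until they cover distance $u$ gives $\omega_2(u)\le\ell_N(u+N\Delta)$. This implies $\lambda_2\le\ell_N$, a contradiction.

By the claim and the monotonicity of $S$,
$$\limsup_{N\to\infty}\frac{S(z_N+u)}{S(z_N)}\le e^{-\lambda_2(u-\Delta)}\qquad(u\ge0).$$
If $\varepsilon^*<\infty$, then (T) holds by Theorem 1. Apply it to $B(t)=S(z_N+t-x)^c$ and divide by $S(z_N)^c$:
$$e^{-c\omega_2(\Delta)}\Pr[x\le\rho<x+\Delta]\le C\,\mathbb E\left[\frac{S(z_N+\rho-x)^c}{S(z_N)^c};\rho\ge x+\Delta\right].$$
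The integrand is at most $1$. The reverse Fatou lemma gives $(\mathrm T_{c\lambda_2})$ with $C'=Ce^{c\omega_2(\Delta)+c\lambda_2\Delta}$.

**Part (c).** Rescale so that $\Delta=1$, and put $\theta=c_0\lambda_2>0$. Let $\rho$ have atoms with masses proportional to
$$w(-n^2)=e^{-\theta n^2}\quad(n=1,2,\dots),\qquad w(i)=2^{-i}\quad(i=0,1,\dots).$$
An interval $[x,x+1)$ contains at most one atom $s$. The next atom $t$ satisfies $t\ge x+1$ and $e^{-\theta(t-s)}w(t)\ge e^{-\theta}w(s)/2$. So $(\mathrm T_\theta)$ holds with $C'=2e^{2\theta}$.

Now let $\theta'>\theta$ and $x=-n^2$. Every atom satisfies $w(t)\le e^{\theta t}$, so
$$\frac1{w(x)}\sum_{t\ge x+1}e^{-\theta'(t-x)}w(t)\le\sum_{u\ge2n-1}e^{-(\theta'-\theta)u}\longrightarrow0\qquad(n\to\infty).$$
Thus $(\mathrm T_{\theta'})$ fails, and part (b) completes the proof. ∎

## Appendix C. Proof of Theorem 3

We first record the classical shift argument [2, 3], in the one-sided form used in [4, 5].

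**Lemma 5.** *If $\Pr[\rho+\Delta\in U]\le e^\eta\Pr[\rho\in U]$ for all Borel sets $U$, then $\varepsilon^*\le\eta+c\,\omega_2(2\Delta)$.*

*Proof.* We may assume that $\omega_2$ is finite. The left side of (2) is at most $e^{c\omega_2(2\Delta)}\mathbb E[(AB)(\rho+\Delta)]$. By hypothesis, this is at most $e^{\eta+c\omega_2(2\Delta)}\mathbb E[(AB)(\rho)]$. ∎

**Part (a).** Let $f$ be a log-concave density, with tail modulus $\omega$ as in Section 2.3. Let $\ell\in(0,\infty]$ be the limiting slope of $-\ln f$ at $+\infty$. If the support is bounded above, then $\ell$ and $\omega$ are both infinite.

Otherwise, for each $\ell'<\ell$ we have $f(x+u)\le e^{-\ell'u}f(x)$ for all large $x$ and all $u>0$. If $\ell<\infty$, we also have $f(x)\le e^{\ell u}f(x+u)$ for all $x$. Integrating these inequalities gives $\omega(u)=\ell u$.

If both rates are finite, Lemma 5 therefore applies with $\eta=\lambda_1\Delta$ and gives $\varepsilon^*\le\Delta(\lambda_1+2c\lambda_2)$. Log-concave densities have finite mean, so Theorem 1 gives the reverse inequality. It also shows that $\varepsilon^*=\infty$ if either rate is infinite.

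**Part (b), lower bound.** Here $S(t)=\min(1,e^{-\lambda t})$ and $F(t)=(1-e^{-\lambda t})_+$. For $A(t)=F(t-x-\Delta)$ and $B(t)=S(t-x+\Delta)^c$, inequality (2) reads
$$e^{c\lambda x}H(x)\le e^\varepsilon e^{c\lambda(x-\Delta)}H(x+\Delta).$$
Hence $\varepsilon^*\ge c\lambda\Delta+\ln K$.

**Part (b), upper bound.** Assume $K<\infty$. Then $K>1$, because $H$ is positive somewhere and tends to zero at $+\infty$. Since $B(t-\Delta)\le e^{c\lambda\Delta}B(t)$, it suffices to prove
$$\mathbb E[A(\rho+\Delta)B(\rho)]\le K\,\mathbb E[A(\rho)B(\rho)]\qquad(A\in\mathcal A,\ B\in\mathcal B).\tag{4}$$

First let $A(t)=F(t-x-\Delta)$, and put $g(t)=KA(t)-A(t+\Delta)$. For $t\le x+\Delta$ we have $g(t)\le0$. For larger $t$,
$$g(t)=K-1-(Ke^{\lambda\Delta}-1)e^{-\lambda(t-x)},$$
which increases to $K-1$. So there is $t_*$ with $g\le0$ to its left and $g\ge0$ to its right.

The function $W(t)=e^{c\lambda t}B(t)$ is positive and nondecreasing. Hence $g(t)W(t)\ge g(t)W(t_*)$ for all $t$, and
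$$\mathbb E[g(\rho)B(\rho)]\ge W(t_*)\big(KH(x+\Delta)-H(x)\big)\ge0.$$
This proves (4) when $A$ has one factor. Letting $x\to-\infty$ proves it for $A=1$.

Any other $A$ equals $\varphi(e^{-\lambda t})$, where $\varphi(u)=\prod_i(1-e^{\lambda x_i}u)_+$. A product of nonnegative, nonincreasing convex functions is convex, and $\varphi$ vanishes for large $u$. Therefore
$$\varphi(u)=\int_{(0,\infty)}(s-u)_+\,\varphi''(ds)\qquad(u>0),$$
where $\varphi''$ is a nonnegative measure. Since $(s-e^{-\lambda t})_+=sF(t+\lambda^{-1}\ln s)$, the function $A$ is a nonnegative mixture of single factors. Inequality (4) follows by integration. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Put $u=\Delta/2$. Fix $L>0$, an integer $N\ge2L/u$, and $\eta\in(0,1)$. Since $\omega_2(u)=\infty$, there is $x$ with $S(x)>0$ and
$$S(x+u)/S(x)\le\eta/(1+\ln(1/\eta)).$$
For $k=\lceil\ln(1/\eta)/S(x)\rceil$, we get $F(x)^k\le\eta$ and $kS(x+u)\le\eta$.

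A *block at level $s$* consists of $k$ queries with $q_i-T_i=s-x$. Say that it *fires* if one of its comparisons is positive, where we evaluate all comparisons regardless of halting. Given $\rho$, the following rule fails with probability at most $\eta$: the block fires if $\rho\le s$, and does not fire if $\rho\ge s+u$.

Ask blocks $j=0,\dots,N$ at levels $-L+ju\pm u$. Call a block *raised* or *lowered* according to the sign. Raise exactly the even blocks under $D$, and exactly the odd blocks under $D'$. The sensitivity is $2u=\Delta$.

Suppose that $|\rho|\le L$ and that all blocks obey the rule. The last raised block has level at least $L$, so it fires. A lowered block $j$ can fire only if $\rho<-L+ju$. This is impossible for $j=0$. For $j\ge1$, it forces the raised block $j-1$, whose level is $-L+ju$, to fire earlier.

So the first $\top$ lies in a raised block with probability at least $\Pr[|\rho|\le L]-(N+1)\eta$. Take $L$ large and then $\eta$ small. The event that the first $\top$ lies in an even block has probability arbitrarily close to $1$ under $D$, and to $0$ under $D'$. This proves (a).

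**Part (b), necessity.** Suppose that $\rho-v$ has finite essential supremum $b$. Ask one query with $q-T=b-\Delta/2$ under $D$ and $q-T=b+\Delta/2$ under $D'$. The answer $\bot$ has some probability $\delta_0>0$ under $D$, and probability zero under $D'$. So no finite $\varepsilon$ works for $\delta<\delta_0$.

**Part (b), sufficiency.** Fix $\delta\in(0,1)$ and the analyst's coins. For an output $o$, let $A$ and $B$ be its products under $D$, as in Lemma 1. Given $\rho=t$, its probability under $D'$ is at least $A(t-\Delta)B(t+\Delta)$. Since $\rho-v$ is unbounded above, one of the following cases holds.

*Case 1: $\rho$ is unbounded above.* Choose $L>0$ with $\Pr[|\rho|>L]\le\delta$, and $L'$ with $p=\Pr[L+\Delta\le\rho\le L']>0$. Put $\kappa=pe^{-c\omega_2(L+L'+\Delta)}$. Then
$$\Pr\nolimits_{D'}[o]\ge pA(L)B(L'+\Delta)\ge\kappa A(L)B(-L)\ge\kappa\Pr\nolimits_D[o,\ |\rho|\le L].$$
Summing over outputs gives $(\ln(1/\kappa),\delta)$-DP.

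*Case 2: $F>0$ everywhere.* Condition on $\rho=t$. An output contains at most $c$ runs of $\bot$. Given the history before a run, the probability that the run survives its first $l$ queries is the product of their $F$-factors. So the product over the whole run falls below $\delta/c$ with probability at most $\delta/c$. Hence, with probability at least $1-\delta$ under $D$, the output satisfies $A(t)\ge\tau:=(\delta/c)^c$.

Choose $s_0$ with $F(s_0)<\tau$, and put $M=e^{\omega_2(\Delta)}/F(s_0-\Delta)$. For an output with $A(t)\ge\tau$, every factor $F(s)$ of $A(t)$ has $s>s_0$. Therefore
$$-\ln F(s-\Delta)\le\frac{S(s-\Delta)}{F(s-\Delta)}\le MS(s)\le-M\ln F(s).$$
It follows that $A(t-\Delta)\ge A(t)^M\ge\tau^MA(t)$. Also $B(t+\Delta)\ge e^{-c\omega_2(\Delta)}B(t)$.

Thus the conditional mechanism is $(M\ln(1/\tau)+c\,\omega_2(\Delta),\delta)$-DP. These parameters do not depend on $t$, so averaging over $\rho$ finishes the proof. ∎

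## Appendix E. Proofs of Proposition 1 and Theorem 5

Proposition 1 is Lemma 5 with $\eta=\varepsilon_1$ and $\omega_2(2\Delta)=\varepsilon_2/c$. Both parts of Theorem 5 use the following comparison.

**Lemma 6.** *Let $Z$ be integrable, and put $\psi(x)=\mathbb E(Z-x)_+$ and $\phi(x)=\mathbb E(x-Z)_+$. Suppose that, for some $h,h',\gamma,\gamma'>0$ and all $x$,*
$$\psi(x-h)\le e^\gamma\psi(x),\qquad\phi(x+h')\le e^{\gamma'}\phi(x).$$
*Then $Z\succeq G-G'$ for independent $G\sim\mathrm{Geo}(h,\gamma)$ and $G'\sim\mathrm{Geo}(h',\gamma')$.*

*Proof.* Put $Z^\circ=G-G'$, with corresponding functions $\psi^\circ,\phi^\circ$. The hypotheses are invariant under translation, so assume $\mathbb EZ=\mathbb EZ^\circ$. Then
$$d:=\psi-\psi^\circ=\phi-\phi^\circ,\qquad |d|\le\mathbb E|Z|+\mathbb E|Z^\circ|.$$

If $G=0$, then $Z^\circ\le0$. The event $G>0$ has probability $e^{-\gamma}$, and conditionally on it, $G$ has the law of $h+G$. Hence $\psi^\circ(x)=e^{-\gamma}\psi^\circ(x-h)$ for $x\ge0$. Likewise $\phi^\circ(x)=e^{-\gamma'}\phi^\circ(x+h')$ for $x\le0$. Subtracting these identities from the hypotheses gives
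$$d(x)\ge e^{-\gamma}d(x-h)\quad(x\ge0),\qquad d(x)\ge e^{-\gamma'}d(x+h')\quad(x\le0).$$
If $\inf d<0$, these imply $\inf d\ge e^{-\min(\gamma,\gamma')}\inf d$, which is impossible. So $d\ge0$, and the criterion in Section 2.4 applies. ∎

**Part (a).** Put $Z=v-v'$. By Tonelli's theorem,
$$\psi(x)=\int_{\mathbb R}\Pr[v'+x<s\le v]\,ds=\int_{\mathbb R}F(s-x)S(s)\,ds.$$
This is finite because $v$ is integrable, and positive because $S>0$.

Apply (3) with $j=1$ and $A(t)=F(t+y-x)$, and integrate over $y\in\mathbb R$. The threshold noise disappears by translation invariance of Lebesgue measure, leaving
$$\int_{\mathbb R}F(s-x)S(s)\left(\frac{S(s-2\Delta)}{S(s)}\right)^cds\le e^\varepsilon\psi(x).$$
Jensen's inequality for the probability density $F(s-x)S(s)/\psi(x)$ gives
$$\big(\psi(x-2\Delta)/\psi(x)\big)^c\le e^\varepsilon.$$
Since $Z$ is symmetric, $\phi(x)=\psi(-x)$. Lemma 6 therefore applies with $h=h'=2\Delta$ and $\gamma=\gamma'=\varepsilon/c$.

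Taking $\Phi(z)=z^2$ gives $\operatorname{Var}(v)\ge V_0$. This bound is trivial when $v$ has no finite second moment. SVT-Geo approaches $V_0$ as $\varepsilon_2\uparrow\varepsilon$, so $V_0$ is the infimum.

**Part (b).** Put $Z=\rho-v$. Set $\varepsilon_2=2c\Delta\lambda_2=c\,\omega_2(2\Delta)>0$ and $\varepsilon_1=\varepsilon-\varepsilon_2$. Lemma 3 with $A(t)=F(t-x)$ gives
$$\Pr[Z>x-\Delta]\le e^{\varepsilon_1}\Pr[Z>x]\quad\text{for all }x.$$
This forces $\varepsilon_1>0$, since the tail of $Z$ is positive somewhere and tends to zero. Next, $\Pr[Z\le x]=\mathbb E[S(\rho-x)]$, so
$$\Pr[Z\le x+2\Delta]\le e^{\varepsilon_2/c}\Pr[Z\le x]\quad\text{for all }x.$$

Integrate the first inequality over right half-lines and the second over left half-lines. This gives the hypotheses of Lemma 6 with $(h,\gamma)=(\Delta,\varepsilon_1)$ and $(h',\gamma')=(2\Delta,\varepsilon_2/c)$. Hence $\rho-v\succeq\rho^\circ-v^\circ$, and in particular $V\ge V_{\rm Geo}$.

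The minimum defining $V_{\rm Geo}$ is attained, since its objective diverges as either budget tends to zero. At the minimizing split, SVT-Geo is $\varepsilon$-DP, has regular query noise, and achieves $V=V_{\rm Geo}$. ∎
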